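# The Price of Partitioning an LRU Cache among Content Providers: Tight Bounds beyond Independent Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hits are lost by splitting an LRU cache of unit-size files among $K$ content providers when the requested files form an arbitrary sequence. We assume that provider $k$ issues at most $b_kr+\sigma$ of any $r$ consecutive requests. We allow $2K\sigma$ spare slots and, if catalogs overlap, let a request be served from any slice. If no $b_k$ exceeds $1/2$, a random static partition that ignores content keeps, in expectation, at least a fraction $1/(2\rho)$ of the hits of the shared cache, where $\rho=\sum_k b_k$. For a steady traffic mix ($\rho=1$) this is one half, and it is optimal for every such mix. For disjoint catalogs and steady equal shares, protecting the expected hit rate of every provider costs a factor $\Theta(\log K)$. In that setting the cost for $\alpha$-fair utility is bounded in $K$ exactly when $\alpha\le1$ or $\alpha=\infty$. Finally, take many small, independent, stationary providers with Poisson request times and disjoint catalogs, and a cache much larger than $K$. A provider with hit ratio $h$ under sharing can then be given $h-h^2/2$ by a random partition, up to a vanishing average error. This is also optimal.

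## I. Introduction

Caches in content delivery networks and cloud platforms serve many content providers (CPs) at once. The operator can let all CPs compete in one Least Recently Used (LRU) list, or give each CP its own slice. Slices isolate CPs and can be priced, but a slice cannot lend space that its owner does not currently need.

Dehghan, Chu, Nain and Towsley [1], following [2], proposed partitioning as a general design principle. They proved that, for disjoint catalogs, the best partition gives at least as much utility as sharing in Fagin's large-cache limit [3]. Their theorem assumes the independent reference model (IRM), with fixed popularities. In that limit each CP occupies a constant fraction of the shared cache, so there is no space to lend. Changing popularity, temporal locality and correlation between CPs are all excluded, yet they are the usual reasons for sharing. We therefore ask: *how much can partitioning lose when the requested content is arbitrary?*

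We call the worst-case ratio between sharing and the best random static partition the *price of partitioning*. For total hit rate, it is determined up to a small constant by the sum $\rho$ of the CPs' peak traffic shares. This is the familiar multiplexing gain of a link.

Our contributions are the following.

- For total hit rate, the price lies between $\rho$ and $\max\{2\rho,\rho+2\}$. If no peak share exceeds $1/2$, it is at most $2\rho$, and it is exactly $2$ for a steady mix. We also quantify the benefit of extra memory.
- For disjoint catalogs and any steady mix, we determine within a constant factor the price of protecting all CPs at once. For equal shares we classify all $\alpha$-fair utilities.
- For many small independent CPs with stationary traffic, Poisson request times and disjoint catalogs, we prove the sharp large-cache guarantee $h-h^2/2$.
- The bounds on total hit rate hold for overlapping catalogs, using $K$ slices that all CPs can read. In contrast, the grouping proposed in [1] can lose a factor exponential in $K$.

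Section II gives the model and an inequality on reuse times. Section III states the guarantees, and Section IV gives an explicit algorithm. Section V discusses limitations and related work, and Section VI concludes. Longer proofs are in the appendices.

## II. Problem Setting & Basic Model

A *trace* is a sequence of $n$ requests. Each names one of $K\ge2$ CPs and a file of unit size. Caches start empty. A *reuse pair* $(s,t)$ consists of two successive requests for the same file. Its *length* is $t-s$, and it is *opened* by the CP of request $s$. Let $N_k(s,t)$ be the number of requests of CP $k$ in $[s,t)$.

**Cache Sharing.** In a shared LRU cache of size $C$, request $t$ is a hit exactly when it ends a reuse pair $(s,t)$ such that at most $C$ distinct files are requested in $[s,t)$. We call these *hit pairs*. Let $H$ be the number of hits and $H_k$ the number received by CP $k$.

**Cache Partitioning.** A *partition of size $B$* is a vector of nonnegative integers $c_k$ with sum at most $B$. Slice $k$ has $c_k$ slots and runs LRU on all requests of CP $k$. A request is a hit if its file is in some slice. For disjoint catalogs this is the partitioning of [1].

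A pair *survives* if its second request is a hit under the partition. For a pair $(s,t)$ opened by CP $k$, the LRU rule gives
$$
\text{a reuse pair survives if } c_k\ge N_k(s,t),\quad\text{and a hit pair also survives if } c_k\ge C. \tag{1}
$$
A *lottery* is a random partition, drawn once and then held fixed. We write $\tilde H$ and $\tilde H_k$ for its expected hit counts.

**Traffic Mix.** A trace has *peak shares* $b_k\in(0,1]$ and *burst allowance* $\sigma\ge0$ if
$$
N_k(s,t)\le b_k(t-s)+\sigma\quad\text{for all } k \text{ and } s<t. \tag{2}
$$
This is the usual leaky-bucket condition [4], and it places no restriction on the files. We put $\rho=\sum_kb_k$ and assume $\rho\ge1$, as long traces require. The mix is *steady* if $\rho=1$, and we then write $a_k$ for $b_k$. Round-robin interleaving of arbitrary sequences is an example.

**Price of Partitioning.** Fix $K$, $b$ and $\sigma\ge K(K+1)$. Given an objective, divide its value under sharing by its value under the best lottery of size $C+2K\sigma$. The *price* is the limit superior, as $C\to\infty$, of the supremum of this ratio over traces with positive shared value. Our upper bounds hold for every $C$ and $\sigma$. Our lower bounds hold even with any $o(C)$ spare slots.

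A single LRU hit can have arbitrarily large length. The next lemma shows that the average length is at most $C$, and that the same holds within any set of files.

**Lemma 1.** *Let $F$ be a set of files, let $\mathcal P$ be the set of hit pairs for files in $F$, and let $N_F(s,t)$ count the requests for $F$ in $[s,t)$. Then*
$$
\sum_{(s,t)\in\mathcal P}N_F(s,t)\le C\,|\mathcal P|.
$$
*In particular, the lengths of all hit pairs sum to at most $CH$.*

*Proof.* For $I=(s,t)\in\mathcal P$, let $d(I)$ be the number of distinct files of $F$ requested in $[s,t)$. Then $N_F(I)-d(I)$ counts the reuse pairs $(s',t')$ for $F$ with $s<s'<t'<t$. Each such nested pair is itself a hit pair.

Fix $J=(s',t')\in\mathcal P$, and let $m(J)$ be the number of pairs of $\mathcal P$ that enclose it. These pairs concern distinct files, none of which is requested in $[s',t')$. The one that opens first contains the opening requests of the others and all of $[s',t')$. It is a hit pair, so $m(J)+d(J)\le C$. This also holds if $m(J)=0$. Counting nestings in two ways gives
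$$
\sum_I\bigl(N_F(I)-d(I)\bigr)=\sum_Jm(J)\le\sum_J\bigl(C-d(J)\bigr).
$$
The $d$ terms cancel. ∎

## III. Partitioning among Content Providers

The following lemma converts a bound on average length into a partition. Under its lottery, the survival probability is bounded below by a linear function of length.

**Lemma 2.** *Assume (2). Let $B>0$, $y_k>0$ and $p_k\in[0,1]$ satisfy $Y:=\sum_kp_ky_k\le1$. Suppose that either*

*(a) all $y_k\le1/2$, or*

*(b) $B\ge C$ and all $p_k\le1-Y/2$.*

*Then there is a lottery of size $B+K\sigma$, depending only on $B,\sigma,y,p$, under which each hit pair of length $r$ opened by CP $k$ survives with probability at least*
$$
p_k\Bigl(1-\frac{b_kr}{2y_kB}\Bigr).
$$
*In case (a) this holds for every reuse pair.*

*Proof.* See Appendix A. ∎

### A. Total Hit Rate

Define $\psi(z)=z/2$ for $z\le1$ and $\psi(z)=1-1/(2z)$ for $z\ge1$.

**Theorem 1.** *There are lotteries, chosen without knowledge of the trace, with the following guarantees on every trace satisfying (2). Catalogs may overlap.*

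1. *If $2\max_kb_k\le\min\{\beta,\rho\}$, a lottery of size $\beta C+K\sigma$ has $\tilde H\ge\psi(\beta/\rho)H$. In particular, if all $b_k\le1/2$, size $C+K\sigma$ gives $\tilde H\ge H/(2\rho)$.*
2. *For any peak shares, a lottery of size $C+K\sigma$ has $\tilde H\ge H/\max\{2\rho,\rho+2\}$.*

*Consequently, for each trace some single static partition meets the same bound.*

*Proof.* For part 1, put $z=\beta/\rho$. Apply Lemma 2(a) with
$$
B=\beta C,\qquad p_k=\min\{1,z\},\qquad y_k=\max\{1,z\}\,b_k/\beta.
$$
Then $Y=1$, and the hypothesis gives $y_k\le1/2$. A hit pair of length $r$ survives with probability at least
$$
\min\{1,z\}\Bigl(1-\frac{r}{2C\max\{1,z\}}\Bigr),
$$
whichever CP opened it. Summing over hit pairs and using Lemma 1 gives $\psi(z)H$.

For part 2, apply Lemma 2(b) with $B=C$, $y_k=b_k$ and $p_k=p:=1/\max\{\rho,1+\rho/2\}$. The same summation gives $pH/2$. ∎

**Theorem 2.** *The following hold for total hit rate, even with disjoint catalogs.*

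1. *For any peak shares, the price is at least $\rho$.*
2. *For every steady mix with all $a_k\le1/2$, the price is exactly $2$.*
3. *Let all $b_k=1/m$ for an integer $2\le m\le K$. The price is exactly $2\rho$. Moreover, with $z=\beta/\rho$, the factor $\psi(z)$ in Theorem 1 cannot be improved as $C\to\infty$ if $z\le1$ or if $m/z$ is an integer at least $2$.*

*Proof.* See Appendix B. ∎

### B. Content Providers with Distinct Objects

Total hit rate can hide the starvation of individual CPs. We now assume disjoint catalogs and a steady mix. Put $h_k=H_k/(a_kn)$, which on long traces is the hit ratio of CP $k$. Number the CPs so that $h_1\le\dots\le h_K$, and put $A_k=a_1+\dots+a_k$. Define
$$
L(a)=\max_{\pi}\sum_{k=1}^K\frac{a_{\pi(k)}}{a_{\pi(1)}+\dots+a_{\pi(k)}},
$$
where $\pi$ ranges over permutations. For equal shares $L(a)=1+\frac12+\dots+\frac1K$. In general $L(a)\le1+\ln(1/\min_ka_k)$.

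**Theorem 3.** *Consider a trace with a steady mix and disjoint catalogs. For each statement below, some lottery of size $C+2K\sigma$ satisfies it for all $k$:*

1. *$\tilde H_k\ge H_k/\max\{4,2L(a)\}$;*
2. *$\tilde H_k\ge A_kH_k/4$;*
3. *$\tilde H_k/(a_kn)\ge h_1/4$.*

*Conversely, fix a steady mix and $q>1/L(a)$. For all large $C$ there is such a trace, with $\sigma=K+1$, on which no lottery of size $C+o(C)$ has $\tilde H_k\ge qH_k$ for all $k$.*

*Proof.* See Appendix C. ∎

These lotteries depend on the trace only through each CP's number of shared-cache hits and their mean length.

As in [1], consider the $\alpha$-fair utilities. Maximizing their sum is equivalent to maximizing
$$
M_\alpha(x)=\Bigl(\frac1K\sum_kx_k^{1-\alpha}\Bigr)^{1/(1-\alpha)},
$$
where $x$ is the vector of expected hit counts. Here $M_1$ is the geometric mean and $M_\infty$ is the minimum.

**Theorem 4.** *For steady equal shares and disjoint catalogs, the price for $M_\alpha$ is as follows.*

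| $\alpha$ | Objective | Price |
|---|---|---|
| $0$ | total hit rate | exactly $2$ |
| $0<\alpha\le1$ | includes proportional fairness | at most $4e$ |
| $1<\alpha<\infty$ | includes potential delay | $\Theta(\log K)$ for fixed $\alpha$ |
| $\infty$ | max-min fairness | at most $4$ |

*Proof.* The first row is Theorem 2(2), and the last is Theorem 3(3).

For $\alpha\le1$, Theorem 3(2) gives $\tilde H_k\ge(k/4K)H_k$. Both $k/K$ and $H_k$ are nondecreasing in $k$. Chebyshev's sum inequality, or multiplicativity when $\alpha=1$, gives
$$
M_\alpha\bigl((\tilde H_k)_k\bigr)\ge\tfrac14\,M_\alpha\bigl((k/K)_k\bigr)\,M_\alpha\bigl((H_k)_k\bigr).
$$
The mean of $(k/K)_k$ is at least its geometric mean, which is $(K!)^{1/K}/K\ge1/e$.

For $1<\alpha<\infty$, Theorem 3(1) gives the upper bound. Appendix D gives the lower bound. ∎

We next keep the Poisson arrivals and independent CPs of [1], but drop the IRM. Each CP generates a stationary marked point process. Its request times are Poisson of rate $a_k$, with $\sum_ka_k=1$, and its files may have any dependence on each other and on these times. Different CPs are independent and have disjoint catalogs. Condition (2) is not assumed. Let $h_k$ and $\tilde h_k$ be the stationary hit probabilities under sharing and under a lottery drawn independently of the traffic.

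**Theorem 5.** *In this model, put $\delta=\max_ka_k+K/C$. Some lottery of size $C$ satisfies*
$$
\sum_ka_k\Bigl(h_k-\frac{h_k^2}{2}-\tilde h_k\Bigr)^+\le23\,\delta^{1/5}.
$$
*For every $h\in(0,1]$ there is a sequence of such systems with $\delta\to0$ and all $h_k\to h$, in which every lottery of size $C$ has $\sum_ka_k\tilde h_k\le h-h^2/2+o(1)$.*

*Proof.* See Appendix E. ∎

### C. Content Providers with Common Objects

Theorem 1 covers overlapping catalogs because slices can be read by all CPs. The two partitioning strategies of [1] are different. In **S2**, each CP reads only its own slice. In **S3** and its extension to $K$ CPs, each set $M$ of CPs has an LRU slice for the files served by exactly the members of $M$. Neither has a price bounded independently of $K$.

**Theorem 6.** *Let the CPs issue requests in round-robin order, and let $C\ge2$.*

1. *There is a trace on which sharing has hit ratio $1-1/K$ and S2 has no hits.*
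2. *There are traces on which the shared hit ratio tends to $1$, while every S3 allocation of fewer than $3\lfloor C/2\rfloor$ slots has hit ratio at most $2/(2^{K-1}-1)$.*

*Proof.* For part 1, let all CPs request the same new file in each round.

For part 2, use one phase for each of the $2^{K-1}-1$ splits of the CPs into two nonempty sets. The phases have equal length, tending to infinity. In a phase, each side $M$ jointly cycles through $\lfloor C/2\rfloor$ files served by exactly $M$. The shared cache misses only on first requests. A slice with fewer than $\lfloor C/2\rfloor$ slots never hits. At most two slices reach that size, so S3 has hits in at most two phases. ∎

### D. Implications

**Provisioning.** Let all $b_k\le1/2$ and $0<\epsilon\le1/2$. By Theorem 1, $\rho C/(2\epsilon)+K\sigma$ slots suffice to keep a fraction $1-\epsilon$ of the shared hits. For a steady mix, the factor multiplying $C$ does not depend on the number of CPs.

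**Role of the IRM.** Taking $h=1$ in Theorem 5 shows that independent CPs with constant Poisson rates can still lose half of their hits. The lossless result of [1] thus relies on its assumption about successive file choices.

## IV. A Content-Oblivious Algorithm

For a steady mix with all $a_k\le1/2$ and $\beta=1$, the lottery of Theorem 1 has an explicit form. It is the classical geometric strategy for the Colonel Blotto game [5], [6].

**Algorithm 1.**

1. Choose $v_1,\dots,v_K\in\mathbb R^3$ with $|v_k|=a_k$ and $\sum_kv_k=0$.
2. Draw $\zeta$ uniformly from the unit sphere, and put $W_k=a_k+\langle v_k,\zeta\rangle$.
3. Give CP $k$ a slice of size $\lfloor CW_k+\sigma\rfloor$.

The vectors exist by the polygon inequality. Clearly $\sum_kW_k=1$. By Archimedes' theorem on projections of the sphere, $W_k$ is uniform on $[0,2a_k]$. The algorithm needs no popularity estimates or hit measurements.

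Poisson arrivals do not satisfy (2) with bounded $\sigma$ on long traces. The algorithm still works for them, with no spare slots.

**Theorem 7.** *Let the CPs of successive requests be i.i.d. with probabilities $a_k\le1/2$, and let $K\le C$. The files may be chosen arbitrarily, with knowledge of the whole CP sequence but not of $\zeta$. Algorithm 1 with $\sigma=0$ satisfies*
$$
\mathbb E\tilde H\ge\tfrac12\,\mathbb EH-2n\sqrt{K/C}.
$$

*Proof.* Extend the CP sequence beyond $n$. If request $s$ belongs to CP $k$, put
$$
\Delta_s=\max_{1\le r\le2C}\bigl(N_k(s,s+r)-a_kr\bigr)\ge0.
$$
By (1), a hit pair of length $r$ opened at $s$ survives with probability at least
$$
1-\frac r{2C}-\frac{\Delta_s}{2a_kC}.
$$
For $r>2C$ this is trivial. By Lemma 1, the first two terms sum over hit pairs to at least $H/2$.

Given that request $s$ belongs to CP $k$, Doob's $L^2$ inequality bounds the mean of $\Delta_s$ by $1+2\sqrt{2a_kC}$. The expected last term is therefore at most
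$$
\sum_k\frac{1+2\sqrt{2a_kC}}{2C}\le\frac K{2C}+\sqrt{\frac{2K}C}\le2\sqrt{\frac KC}.
$$
Each request opens at most one pair, so summing over $s$ completes the proof. ∎

## V. Discussion and Related Work

**Other Policies.** Suppose any shared policy without prefetching, even a clairvoyant one, has hit ratio $h$. Each of its hits holds a slot throughout the corresponding reuse pair, so these pairs have total length at most $Cn$. If all $b_k\le h/2$, apply Lemma 2(a) with $B=C$, $y_k=b_k/h$ and $p_k=h/\rho$. This gives an LRU partition of size $C+K\sigma$ with hit ratio at least $h^2/(2\rho)$.

**Limitations.** Our guarantees concern hit rates, on which the utilities of [1] are defined. No multiplicative guarantee on misses is possible at equal memory: in the traces for Theorem 2(2), sharing almost never misses. The constants in Theorem 3 are not claimed to be optimal. The exact price for general peak shares remains open within the interval $[\rho,\max\{2\rho,\rho+2\}]$.

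**Related Work.** The closest work is [1]. Tan, Quan, Ji and Shroff [7] compare pooling and separation asymptotically under the IRM, with overlapping content and unequal file sizes. They also show by simulation that time-varying rates can favor pooling. Theorems 1 and 2 bound this effect on hit rate for unit-size files.

Coffman and Ryan [8] compared fixed and variable partitions in a stochastic model of working-set sizes. The working-set identity used in Appendix E goes back to Denning and Schwartz [9]. In multicore paging, López-Ortiz and Salinger [10] showed that static partitions can incur unboundedly more faults than sharing. Per-tenant LRU lists over commonly stored objects were studied by Kesidis et al. [11]. We know of no earlier constant-factor guarantee on the hits of partitioned LRU relative to shared LRU for arbitrary content.

The slice-size distributions and the function $\psi$ come from the Colonel Blotto game [5], [6], [12]. The coupling that enforces the capacity constraint is due to Wang and Wang [13], in the form given by Perchet, Rigollet and Le Gouic [14]. Our contribution is to connect these tools to LRU through Lemma 1, and to derive the guarantees and the matching traces.

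## VI. Conclusion

We compared partitioned and shared LRU caches without the independent reference model. With a steady mix and no majority provider, partitioning keeps half of the hits using a few spare slots, and no larger fraction can be guaranteed. Varying rates raise the price in proportion to the sum of the peak shares. For disjoint catalogs and steady equal shares, protecting every provider costs a logarithmic factor, whereas proportional and max-min fairness cost only a constant.

## Appendix A. Proof of Lemma 2

We use the following result [14, Proposition 4]. Consider the distributions $(1-q_k)\delta_0+q_k\,\mathrm{Unif}[0,u_k]$, where $q_k\in[0,1]$ and $u_k>0$. If $\max_ku_k\le\frac12\sum_kq_ku_k$, they have a coupling whose sum equals $\frac12\sum_kq_ku_k$ almost surely.

It follows that they have a coupling with sum at most $1$ whenever all $u_k\le1$ and $\frac12\sum_kq_ku_k\le1$. Indeed, if $d=1-\frac12\sum_kq_ku_k$ is positive, add two auxiliary variables uniform on $[0,d]$.

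Let $Z_k$ have distribution $(1-p_k)\delta_0+p_k\,\mathrm{Unif}[0,2y_k]$. Put
$$
\omega_k=\mathbb P(Z_k>1)=p_k\bigl(1-1/(2y_k)\bigr)^+,\qquad \omega=\sum_k\omega_k.
$$
In case (a), $\omega=0$. In case (b), the inequality $1-1/(2y)\le y/2$ gives $\omega\le Y/2$. In both cases $p_k\le1-\omega$, so $q_k:=(p_k-\omega_k)/(1-\omega)$ lies in $[0,1]$. With $u_k=\min\{1,2y_k\}$,
$$
\omega+(1-\omega)\cdot\tfrac12\sum_kq_ku_k=\sum_k\mathbb E\min\{1,Z_k\}\le Y\le1.
$$
Thus the coupling above exists for these $q_k$ and $u_k$.

Let $X$ be the $k$th unit vector with probability $\omega_k$, and draw it from this coupling with the remaining probability $1-\omega$. Then $\sum_kX_k\le1$, and $X_k$ has the law of $\min\{1,Z_k\}$. Set $c_k=\lfloor BX_k+\sigma\rfloor$.

By (1) and (2), a reuse pair survives if $BX_k\ge b_kr$. In case (b), a hit pair also survives if $X_k=1$. In case (a) there is no truncation. In either case the survival probability is at least
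$$
\mathbb P(Z_k\ge b_kr/B)\ge p_k\bigl(1-b_kr/(2y_kB)\bigr).\qquad∎
$$

## Appendix B. Proof of Theorem 2

The traces here and in Appendices C and D consist of finitely many phases, each with new files. In a phase, an active CP does one of three things:

- It *scans*, never repeating a file.
- It *loops* cyclically on $w$ files. A slice with fewer than $w$ slots then has no hits.
- It *rests*, repeating a single file.

For fixed $C$ we let the phase lengths tend to infinity in the stated proportions. First passes and rounding are then negligible.

A mix $a$ is realized by merging the progressions $\{i/a_k:i\ge1\}$. Any $r$ consecutive requests then contain $a_kr\pm(K+1)$ requests of CP $k$. For a steady mix we use one schedule through all phases, so $\sigma=K+1$ suffices.

The upper bounds are in Theorem 1. We prove the lower bounds.

*Part 1.* Use $K$ equal phases. In phase $k$, CP $k$ has share $b_k$ and loops on $\lceil(1-\epsilon)b_kC\rceil$ files. The others scan, with shares at most $b_j$ that sum to $1-b_k$. Condition (2) holds with $\sigma=K(K+1)$.

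Reuse pairs have length $(1-\epsilon)C+O(1)$, so for large $C$ the shared hit ratio is $\rho/K$. A partition has hit ratio at most
$$
\frac1K\sum_kb_k\mathbf 1\{c_k\ge(1-\epsilon)b_kC\}\le\frac{\sum_kc_k}{K(1-\epsilon)C}.
$$
Let $C\to\infty$ and then $\epsilon\to0$.

*Part 2.* Draw $W$ as in Algorithm 1 and put $w_k=\lceil(C-K)W_k\rceil$. The vector $w$ takes finitely many values, and $\sum_kw_k\le C$. Give each value a phase with length proportional to its probability, in which CP $k$ loops on $w_k$ files. The shared hit ratio is $1$. A partition has hit ratio at most
$$
\sum_ka_k\,\mathbb P(w_k\le c_k)\le\frac{\sum_kc_k}{2(C-K)}.
$$
For size $C+o(C)$ this is at most $1/2+o(1)$.

*Part 3.* Fix $2\le j\le m$. Choose $m$ active CPs uniformly at random, and serve them in whole round-robin rounds. Choose $j$ of them uniformly to loop as in part 2, with each $W_k$ uniform on $[0,2/j]$. The other active CPs rest. Give each outcome a phase with length proportional to its probability. Condition (2) holds with $\sigma=2$.

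Each phase uses at most $C$ files, so the shared hit ratio is $1$. Since $z=\beta m/K$, a partition of size $\beta C+o(C)$ has hit ratio at most
$$
1-\frac jm+\sum_k\frac j{Km}\cdot\frac{jc_k}{2(C-K)}\le1-\frac jm+\frac z2\Bigl(\frac jm\Bigr)^2+o(1).
$$
Take $j=m$ if $z\le1$, and $j=m/z$ otherwise. The bound becomes $\psi(z)+o(1)$. ∎

## Appendix C. Proof of Theorem 3

*Guarantees.* Put $B=C+K\sigma$. Let $\bar r_k$ be the mean length of the hit pairs of CP $k$, and put $y_k=a_k\bar r_k/B$. A CP with no hits has $y_k=0$ and is omitted when applying Lemma 2.

Suppose $\theta_k\in[0,1]$ and $\Lambda\ge\max\{2,\sum_k\theta_ky_k\}$. Lemma 2(b) applies with $p_k=\theta_k/\Lambda$. Summing over the hit pairs of CP $k$ gives
$$
\tilde H_k\ge\frac{\theta_k}{2\Lambda}H_k. \tag{3}
$$

It remains to bound $\sum_k\theta_ky_k$. By (2), applied to the remaining CPs, a pair of length $r$ contains at least $A_kr-K\sigma$ requests of CPs $1,\dots,k$. Lemma 1, applied to their files, gives
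$$
A_k\sum_{j\le k}H_j\bar r_j\le B\sum_{j\le k}H_j.
$$
Equivalently,
$$
\sum_{j\le k}h_jy_j\le\bar h_k:=\frac1{A_k}\sum_{j\le k}a_jh_j.
$$
Put $\bar h_0=0$. We have $\bar h_k\le h_k$ and
$$
0\le\bar h_k-\bar h_{k-1}=\frac{a_k}{A_k}(h_k-\bar h_{k-1})\le\frac{a_kh_k}{A_k}.
$$
For nonnegative, nonincreasing weights $w_k$, summation by parts yields
$$
\sum_kw_kh_ky_k\le\sum_kw_k(\bar h_k-\bar h_{k-1}), \tag{4}
$$
where both sums run over the CPs with $h_k>0$.

For part 1, take $w_k=1/h_k$. Then
$$
\sum_ky_k\le\sum_{k:h_k>0}a_k/A_k\le L(a).
$$
Use (3) with $\theta_k=1$.

For part 2, fix $j$ with $h_j>0$ and take $w_k=1/h_{\max\{j,k\}}$. Then (4) gives
$$
\sum_{k\ge j}y_k\le1+\sum_{k>j}\frac{a_k}{A_k}.
$$
If $h_j=0$, this follows from the preceding display. Multiplying by $a_j$ and summing gives
$$
\sum_kA_ky_k\le1+\sum_ka_k\frac{A_k-a_k}{A_k}\le2.
$$
Use (3) with $\theta_k=A_k$ and $\Lambda=2$.

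For part 3, we may assume $h_1>0$. Taking $w_k=h_1/h_k^2$ gives
$$
\sum_k\frac{h_1}{h_k}y_k\le1+h_1\sum_{k\ge2}\frac{\bar h_k-\bar h_{k-1}}{\bar h_k\bar h_{k-1}}\le2,
$$
because the last sum telescopes. Use (3) with $\theta_k=h_1/h_k$ and $\Lambda=2$.

*Converse.* Number the CPs in an order attaining $L(a)$. Let phase $j$ occupy a fraction $\tau_j\propto\epsilon^{K-j}$ of the trace. In it, CPs below $j$ scan, CPs above $j$ rest, and CP $j$ loops on $w_j=\lceil(1-\epsilon)Ca_j/A_j\rceil$ files.

A reuse pair of this loop contains $(1-\epsilon)C+O(1)$ distinct files. Hence $h_j\ge\tau_j$ for large $C$. Under a lottery, the hit ratio of CP $j$ is at most
$$
\sum_{i<j}\tau_i+\tau_j\,\mathbb P(c_j\ge w_j)\le\tau_j\Bigl(\frac\epsilon{1-\epsilon}+\mathbb P(c_j\ge w_j)\Bigr).
$$
If every CP keeps a fraction $q$ of its hits, then for small $\epsilon$,
$$
\sum_j\mathbb Ec_j\ge\Bigl(q-\frac\epsilon{1-\epsilon}\Bigr)(1-\epsilon)\,C\,L(a).
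$$
When $qL(a)>1$ and $\epsilon$ is small enough, this exceeds $C+o(C)$. ∎

## Appendix D. Lower Bound in Theorem 4

Put $\gamma=\alpha-1$, $\xi=2^{1/\gamma}$, $\kappa=1-1/\xi$ and $m=\lfloor\log_2(K+1)\rfloor$. Form groups $l=1,\dots,m$, where group $l$ has $2^{l-1}$ CPs. Fewer than $2^m$ CPs remain, and they always rest. Requests are in round-robin order.

Phase $i\in\{1,\dots,m\}$ occupies a fraction $\tau_i\propto\xi^i$ of the trace. In it, groups $l<i$ scan, and each CP in a group $l\ge i$ loops on
$$
w_{l,i}=\lceil\kappa C2^{-l}\xi^{i-l}\rceil
$$
files. The loops together use at most $C/2+K$ files. A reuse pair lasts at most $w_{i,i}$ rounds, during which the scanners request at most $\kappa C/2+K$ files. Since $\kappa<1$, all reuse pairs are hit pairs for large $C$. Thus $h_k\ge\tau_l$ in group $l$.

The quantity $\nu=2^{l-1}\tau_l^{-\gamma}$ does not depend on $l$. The resting CPs have hit ratio $1$ and number fewer than $2\nu$. Therefore
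$$
\sum_kh_k^{-\gamma}\le(m+2)\nu. \tag{5}
$$

Now give a CP of group $l$ a slice of size $c$. If it has any hits, let $i\le l$ be the last phase with $w_{l,i}\le c$. Its hit ratio is at most
$$
\tau_1+\dots+\tau_i\le\frac{\tau_l\xi^{i-l}}\kappa\le\frac{\tau_l2^lc}{\kappa^2C}.
$$
Write $l(k)$ for the group of CP $k$, and put $x_k=2^{l(k)}\mathbb Ec_k/(\kappa^2C)$. Its hit ratio under a lottery then satisfies $\tilde h_k\le\tau_{l(k)}x_k$.

Over the grouped CPs, the weights $2^{1-l(k)}$ sum to $m$, and $\sum_k2^{1-l(k)}x_k\le(2+o(1))/\kappa^2$. Jensen's inequality gives
$$
\sum_k\tilde h_k^{-\gamma}\ge\nu\sum_k2^{1-l(k)}x_k^{-\gamma}\ge\nu m\Bigl(\frac{\kappa^2m}{2+o(1)}\Bigr)^\gamma.
$$
Comparing with (5), the price is at least
$$
\Bigl(\frac m{m+2}\Bigr)^{1/\gamma}\frac{\kappa^2m}2=\Omega(\log K).\qquad∎
$$

## Appendix E. Proof of Theorem 5

Put $\epsilon=\delta^{1/5}$. We may assume $\epsilon\le1/8$, since otherwise the bound is trivial. We have $a_k\le\epsilon^5$ and $K\le\epsilon^5C$.

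Probabilities for a typical request of CP $k$ are Palm probabilities. By stationarity, hit pairs open and close at the same rate, and so do surviving pairs. We count them at their opening requests. Let $R_k\in(0,\infty]$ be the time from a typical request to the next request for the same file.

Let $V_k(T)$ be the number of distinct files requested by CP $k$ in an interval of length $T$. Counting each file at its last request in the interval gives
$$
\mathbb EV_k(T)=a_k\,\mathbb E\min\{R_k,T\}.
$$
The sum $v(T)$ of these means is continuous, and $v(T)\le T$. Let $T$ be the largest number in $[0,C/\epsilon]$ with $v(T)\le(1+\epsilon)C$. Put $g_k=\mathbb P(R_k\le T)$.

*Step 1: long hit pairs are rare.* Let $\pi_k$ be the probability of opening a hit pair of duration greater than $T$. Then $h_k\le g_k+\pi_k$.

At most $C$ hit pairs are open at any time. If $T=C/\epsilon$, Little's law therefore gives $\sum_ka_k\pi_k\le\epsilon$.

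Otherwise $v(T)=(1+\epsilon)C$. A long hit pair requires $\sum_{j\ne k}V_j(T)<C$ in the interval after its opening. By independence, this sum has its stationary law. Its mean is at least $(1+\epsilon)C-a_kT\ge(1+\epsilon/2)C$. Each $V_j(T)$ is bounded by a Poisson count, so the variance of the sum is at most
$$
\sum_j(a_j^2T^2+a_jT)\le2\epsilon^3C^2.
$$
Chebyshev's inequality gives $\pi_k\le8\epsilon$. In both cases,
$$
\sum_ka_k(h_k-g_k)^+\le8\epsilon. \tag{6}
$$

*Step 2: a random timer.* Fix $k$ and omit its subscript. Put $u=\mathbb E\min\{R,T\}$ and $\mu=\mathbb E[R\,\mathbf 1\{R\le T\}]=u-(1-g)T$. We construct $U\in[0,T]$, independent of the traffic, with
$$
\mathbb EU=u,\qquad\mathbb P(R\le U)\ge g-g^2/2. \tag{7}
$$
If $u\le T/2$, take $U$ uniform on $[0,2u]$. Then
$$
\mathbb P(R\le U)\ge g-\frac\mu{2u}=g-\frac12+\frac{(1-g)T}{2u}\ge\frac12\ge g-\frac{g^2}2.
$$
If $u>T/2$, take $U=T$ with probability $2u/T-1$, and otherwise uniform on $[0,T]$. Since $1-u/T=g-\mu/T$,
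$$
\mathbb P(R\le U)=g-2\Bigl(g-\frac\mu T\Bigr)\frac\mu T\ge g-\frac{g^2}2.
$$

*Step 3: the partition.* Independently for each CP, draw $U_k$ and set
$$
c_k=\lfloor a_k(U_k+\epsilon C)\rfloor+1
$$
with probability $1-4\epsilon$, and $c_k=0$ otherwise. The total has mean at most $(1-4\epsilon)(1+3\epsilon)C\le(1-\epsilon)C$. Its variance is at most
$$
\sum_k(2a_kC/\epsilon+1)^2\le10\epsilon^3C^2.
$$
It therefore exceeds $C$ with probability at most $10\epsilon$. On that event, use the empty partition.

Suppose the slice of CP $k$ is kept and $R_k\le U_k$. By (1), the pair survives unless CP $k$ makes more than $a_k(U_k+\epsilon C)$ further requests within time $U_k$. Given $U_k$, this count is Poisson with mean $a_kU_k\le a_kC/\epsilon$. By Chebyshev's inequality, the exception has probability at most $1/(\epsilon^3a_kC)$. With (7),
$$
\tilde h_k\ge g_k-\frac{g_k^2}2-14\epsilon-\frac1{\epsilon^3a_kC}.
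$$
The function $x-x^2/2$ is increasing and $1$-Lipschitz on $[0,1]$. By (6), the weighted error is at most $22\epsilon+K/(\epsilon^3C)\le23\epsilon$.

*Tightness.* Take $a_k=1/K$, fix $\eta\in(0,1)$, and put $x_*=(1-\eta)/(1-h/2)$. Each CP independently runs phases of duration $P$, with a uniformly random offset. In each phase it draws an independent type $x$:

- With probability $1-h$, the type is $x=\infty$ and the CP scans.
- Otherwise $x$ is uniform on $[0,x_*]$, and the CP loops on $\lceil xC/K\rceil$ new files.

Let $P\to\infty$, then $C\to\infty$, then $K\to\infty$. The first limit removes phase boundaries. In the second, a loop of type $x$ has reuse time $(1+o(1))xC$. During that time a CP of type $x'$ requests $(1+o(1))\min\{x,x'\}C/K$ distinct files. In the third limit, the law of large numbers bounds the total, divided by $C$, by
$$
\mathbb E\min\{x_*,x'\}=x_*(1-h/2)=1-\eta.
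$$
All these limits hold in probability. Loop requests are therefore hits with probability tending to one, and $h_k\to h$.

A slice of size $c_k$ has hit probability at most $hc_kK/(x_*C)$. Hence every lottery of size $C$ satisfies
$$
\sum_ka_k\tilde h_k\le\frac h{x_*}=\frac{h-h^2/2}{1-\eta}.
$$
Letting $\eta\to0$ along a diagonal sequence completes the proof. ∎
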